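# The Best Linear Programming Bound for the Random Quadratic Minimum Spanning Tree Problem

Claude

*Autonomous unpublished manuscript*

We determine, to first order, the best lower bound that a linear relaxation of given quasi-polynomial size can deliver for the quadratic minimum spanning tree problem on a complete graph with independent, identically distributed, bounded nonnegative intercosts. The feasible region is arbitrary, but may not depend on the realized costs. With $n$ vertices and $\exp(\tau\ln^2 n)$ inequalities, $\tau$ fixed, the best bound is $(\omega(\tau)+o(1))n^2$ with high probability, where $\omega(\tau)$ is the least value at which the lower-tail Cramér rate of the intercosts is at most $1/(2\tau)$. A new relaxation based on hashing attains this value. The same formula holds for the general quadratic assignment problem with such costs.

## 1. INTRODUCTION

Let $G$ be the complete graph with $n$ vertices and edges $1,\dots,m$, and let $\mathcal T\subset\{0,1\}^m$ consist of the incidence vectors of its spanning trees. Assad and Xu [2] introduced the problem

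$$\text{(QMST)}\qquad \min\Big\{z(x)=\sum_{i\ne j}a_{ij}x_ix_j+\sum_i b_ix_i \;\Big|\; x\in\mathcal T\Big\}.$$

We take the intercosts $a_{ij}=a_{ji}$, $i<j$, to be independent copies of a bounded random variable $\alpha\ge0$ with mean $\mu$. The direct costs $b_i$ are nonnegative, bounded, and fixed before the intercosts are drawn. The test problems of [2] have $\alpha$ uniform on $\{0,\dots,20\}$. By Hoeffding's inequality and a union bound over the trees, the optimum is $(\mu+o(1))n^2$ with high probability, that is, with probability tending to one. The question is how much of this value a relaxation can certify.

A *linear relaxation* of *size* $R$ is a polyhedron defined by $R$ inequalities and any number of equations, in variables $x_i$, $y_{ij}$ and any auxiliary variables. For each $x\in\mathcal T$ it must contain a point with that $x$ and with $y_{ij}=x_ix_j$. It may depend on $n$ and on the law of $\alpha$, but not on the realized costs. Its bound LB is the infimum of $\sum a_{ij}y_{ij}+\sum b_ix_i$ over the polyhedron.

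Because the spanning tree polytope has a compact formulation [16], relaxations of polynomial size capture the leveling bound of [2] and the later reformulation-linearization bounds [17, 20, 22]. Assad and Xu already weighed larger formulations against the improvement they might bring. Our main result gives this tradeoff exactly in the limit. Define

$$I(\omega)=\sup_{\xi\ge0}\big\{-\xi\omega-\ln \mathbb E e^{-\xi\alpha}\big\},\qquad \omega(\tau)=\inf\Big\{\omega \;\Big|\; I(\omega)\le\frac1{2\tau}\Big\}.$$

**THEOREM 1:** Fix $\tau>0$ and $\varepsilon>0$, and let $n\to\infty$.

(i) Every sequence of linear relaxations of size at most $\exp(\tau\ln^2n)$ has $\mathrm{LB}\le(\omega(\tau)+\varepsilon)n^2$ with high probability.

(ii) Some such sequence has $\mathrm{LB}\ge(\omega(\tau)-\varepsilon)n^2$ with high probability.

For the test problems of [2], $I(0)=\ln 21$. A linear relaxation of size $n^{c\log_{21}n}$ can therefore certify a positive fraction of the optimum if and only if $c>1/2$. As $\tau\to\infty$, the gap $\mu-\omega(\tau)$ is asymptotic to $\sqrt{\operatorname{Var}(\alpha)/\tau}$.

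Dyer, Frieze, and McDiarmid [9] showed that particular linear programming bounds are weak on random quadratic assignment problems. Arora, Frieze, and Kaplan [1] gave quasi-polynomial additive approximations for dense problems of that kind. Size bounds for arbitrary relaxations were proved for worst-case constraint satisfaction in [7, 15], and for random families of stable set instances in [4]. The closest work is that of Brown-Cohen and Raghavendra [5], who combined pseudocalibration [3] with the decomposition method of [13] to bound the size of linear programs that refute sparse random constraint systems. These results concern other distributions and do not identify a leading constant in the exponent.

Our proof of (i) follows the outline of [5], with moments of the type used by Feige and Krauthgamer [10]. The exact value requires two further ideas. One is a planted distribution whose likelihood ratio grows faster than its typical rate only a bounded number of times along any chain of edge sets. The other is a cost-dependent recursion that isolates those steps.

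Section 2 constructs the relaxation for (ii). Section 3 collects moment estimates, which Section 4 uses to limit all relaxations. Section 5 completes the proof and gives extensions.

Throughout, $\ell=\ln n$ and $n$ is large. In Sections 2–4, $\alpha$ takes finitely many values in $[0,1]$, and we fix $\omega$ with $\min\alpha<\omega<\mu$. Write $I=I(\omega)$. The maximizing $\xi$ is positive, and

$$\rho(\alpha)=e^{I-\xi(\alpha-\omega)}\quad\text{satisfies}\quad \mathbb E\rho=1,\quad \mathbb E[\alpha\rho]=\omega,\quad \mathbb E[\rho\ln\rho]=I. \tag{1}$$

We also fix a sufficiently small $\delta>0$. The constant in $O(\delta)$ is absolute. Other constants may depend on $\alpha$, $\omega$ and $\delta$.

## 2. A RELAXATION THAT ATTAINS THE LIMIT

Suppose that a tree has mean intercost below $\omega$ and that $l$ of its edges are known. Only a fraction of about $e^{-lI}$ of all edges interact that cheaply with the known ones. The next edge at a given vertex can thus be identified from a hash with about $ne^{-lI}$ values, and the product of these numbers is about $\exp(\ell^2/2I)$. This is coding with side information in the sense of Slepian and Wolf [21]. The relaxation records only the hashes, and the costs enter only its analysis.

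Put

$$g=\lceil\delta\ell/I\rceil,\qquad N_j=\big(n^{1+2\delta}e^{-(j-1)gI}\big)^g,$$

and let $B=O(1)$ be the least index with $N_B<1$. We use the following form of the existence of lossless expanders (see [6]).

**LEMMA 1:** For $N\ge1$ there are $\lceil\ell^2\rceil$ maps $h_\sigma$ from $\{1,\dots,n\}^g$ to a set of size $\lceil nN\rceil$ with the following property. Every set of at most $N$ points can be ordered so that each point shares its image with an earlier point for at most a fraction $2\ell^{-1/2}$ of the seeds $\sigma$.

**PROOF:** Choose the maps at random and reveal their values on a set of $s\le N$ points one at a time. Each value repeats an earlier value of the same map with probability at most $1/n$. The probability that a fraction $\ell^{-1/2}$ or more are repeats is at most $(2e^{-\sqrt\ell})^{s\ell^2}$. Its sum over all $s$ and the at most $n^{gs}$ sets of each size is $o(1)$.

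Fix maps for which this never happens. In any nonempty set of at most $N$ points, some point collides with another for at most a fraction $2\ell^{-1/2}$ of the seeds. Place that point last and repeat. ∎

### The Relaxation

Root each tree at vertex $n$, and let $e_v$ be the edge from $v$ to its parent. Put $t=\lceil\ell^3\rceil$ and choose a prime $q$ with $tq\le n-1$ and $tq=(1-o(1))n$. Arrange $tq$ nonroot vertices in a $t\times q$ array. A *line* is one of the $q^2$ sets $\{(i,\beta+\gamma i \bmod q)\mid 1\le i\le t\}$. Two vertices lie on at most one line, and the lines cover $(1-o(1))n^2$ ordered pairs.

A *plan* on a line consists of disjoint blocks $V_1,\dots,V_B$ of $g$ vertices of that line, together with seeds $\sigma_3,\dots,\sigma_{B-1}$. For a tree, let $u_j$ list the parents of the vertices of $V_j$. We identify $u_j$ with the corresponding $g$ edges. The *signature* of the tree is

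$$\big(u_1,\ u_2,\ h_{\sigma_3}(u_3),\dots,h_{\sigma_{B-1}}(u_{B-1})\big),$$

where block $j$ uses Lemma 1 with $N=N_j$.

Introduce a variable for each of the following indicator functions on $\mathcal T$:

- two given vertices have given parents;
- under a given plan, the signature and at most four given blocks take given values.

Require these variables, as well as $x$ and $y$, to be nonnegative. Impose every affine equation among them that holds for all trees.

**THEOREM 2:** This relaxation has size at most $\exp((\tfrac12+O(\delta))\ell^2/I)$, and $\mathrm{LB}\ge(\omega-2\delta-o(1))n^2$ with high probability.

**PROOF:** There are $\exp(O(\ell\ln\ell))$ plans. The at most six fully specified blocks contribute a factor $n^{6g}$. The logarithm of the number of hash values is

$$\sum_{j=3}^{B-1}g\big((1+2\delta)\ell-(j-1)gI\big)+O(\ell)\le\frac{(1+2\delta)^2\ell^2}{2I}+O(\ell).$$

This proves the size bound.

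*A property of the costs.* For a set $C$ of at most $Bg$ edges and $e\notin C$, put $w_e(C)=\prod_{i\in C}\rho(a_{ie})$. These variables are independent with mean one. Call $v$ *regular for* $C$ if their sum over the edges at $v$ is at most $n^{1+2\delta}$.

Divide the edges touching a line into at most $t^2$ groups: each edge inside the line is a group, and the edges leaving the line are grouped by their end on it. The group sums are independent, and each exceeds $n^{1+\delta}$ with probability at most $n^{-\delta}$. So $h$ of them do so with probability at most $(t^2n^{-\delta})^h$. There are $n^{O(\ell)}$ choices of the line and of $C$. With high probability, for every choice, only $O(\ell)$ vertices of the line are irregular. Fix such costs.

*Local distributions.* Take a feasible point and a line. For each plan and each choice of at most four blocks, the variables give a probability distribution of the signature and those blocks. The equations ensure that it is supported on outcomes realized by trees. They also ensure that a function of the tree has the same mean in all distributions that determine it.

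Choose the plan uniformly at random. Every event below involves only the plan, the signature and at most four blocks, so it has a well-defined probability.

Let $Y_{ij}$ be the mean intercost between $u_i$ and $u_j$. Condition on the union of $V_1,V_2,V_i,V_j$ and on the parents of its vertices. The division of this union into blocks remains uniform. Thus $Y_{ij}$ and $Y_{12}$ have the same conditional mean and conditional variance $O(1/g)$, and

$$\Pr\{|Y_{ij}-Y_{12}|>\delta\}=o(1). \tag{2}$$

The number $\mathbb EY_{12}$ is the average relaxed intercost between $e_v$ and $e_{v'}$ over the pairs on the line. It suffices to show that it exceeds $\omega-2\delta$, since the remaining objective terms are nonnegative. Suppose it does not. Then $\mathcal G=\{Y_{12}\le\omega-\delta\}$ has probability at least $\delta$.

*Decoding.* We construct guesses $c_j$ from the plan and the signature, starting with $c_1=u_1$ and $c_2=u_2$. For $j\ge3$, let $C$ consist of the $(j-1)g$ edges already guessed. Let $\mathcal C_j$ be the set of values of block $j$ that consist of $g$ distinct edges outside $C$ and have mean intercost at most $\omega$ with $C$.

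By (1), each member of $\mathcal C_j$ has $\prod_e w_e(C)\ge e^{|C|gI}$. Hence $|\mathcal C_j|\le N_j$ if all vertices of $V_j$ are regular for $C$. Given the earlier blocks and guesses, $V_j$ is a uniform $g$-subset of the rest of the line. Therefore

$$\Pr\{|\mathcal C_j|>N_j\}=O(g\ell/t)=o(1). \tag{3}$$

For $j<B$, if $|\mathcal C_j|\le N_j$, let $c_j$ be the first member of $\mathcal C_j$, in the order of Lemma 1, with the recorded hash. When this rule yields nothing, take a fixed value with $g$ distinct edges outside $C$.

Put $\epsilon_j=\Pr\{\mathcal G,\ u_j\ne c_j\}$. If $u_j\notin\mathcal C_j$, then for some $i<j$ the block $u_j$ shares an edge with $c_i$ or has mean intercost above $\omega$ with it. Either event forces $u_i\ne c_i$ or $Y_{ij}>\omega$. By (2),

$$\Pr\{\mathcal G,\ u_j\notin\mathcal C_j\}\le\sum_{i<j}\epsilon_i+o(1). \tag{4}$$

The pair $(\mathcal C_j,u_j)$ is independent of $\sigma_j$. Lemma 1, (3) and (4) give $\epsilon_j\le\sum_{i<j}\epsilon_i+o(1)$, so $\epsilon_j=o(1)$ for all $j<B$. Since $N_B<1$, the set $\mathcal C_B$ is empty with probability $1-o(1)$. Now (4) gives $\Pr\mathcal G=o(1)$, a contradiction. ∎

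## 3. MOMENT ESTIMATES

The parameters for the converse are

$$\pi=n^{\delta-1},\qquad D=\lfloor(1-5\delta)\ell/I\rfloor,\qquad K_l=n^{\delta}e^{lI},\qquad \kappa_l=n^{1-4\delta}e^{-lI}\quad(l\le D),$$

with $\kappa_l=\kappa_D$ for $l>D$. For $l\le D$ they satisfy

$$\pi\kappa_lK_l=n^{-2\delta},\qquad \kappa_l\ge n^\delta,\qquad \pi K_D\le n^{-3\delta}. \tag{5}$$

Write $\kappa(i,d)=\kappa_{i+1}\cdots\kappa_d$, which is $1$ if $i\ge d$.

The first lemma adapts the moment inequalities for degenerate $U$-statistics [12] to variables indexed by pairs.

**LEMMA 2:** Consider independent, finitely valued random variables, each labeled by a set of one or two indices. Let $A_S$ denote those whose labels lie in $S$. For each $t$-set $S$, let $F_S$ be a function of $A_S$. Suppose that, for each $j\in S$, it integrates to zero over the variables whose labels contain $j$. Then for even $p$,

$$\Big\|\sum_SF_S\Big\|_p\le(pt)^t\max_{U,\,A_U}\Big(\sum_{S\supseteq U}\mathbb E[F_S^2\mid A_U]\Big)^{1/2}.$$

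**PROOF:** Write the sum as $1/t!$ times a sum over ordered tuples and expand its $p$th power. Group the terms by the partition of the $pt$ positions into classes of equal indices. There are at most $(pt)^{pt}$ partitions, and those with a singleton class contribute zero.

Fix any other partition, take absolute values, and order the classes by nonincreasing size. Suppose the last class has size $r$. Sum over its index $j$ and integrate the variables whose labels contain $j$. Hölder's inequality replaces each of the $r$ factors involved by its $r$-norm with respect to this sum and integral. In each norm, extend the sum to all $j$ outside that factor's other indices. The norm then depends only on those indices and their variables.

Continue through the classes. Each factor becomes a nested norm of $F$ with exponents $r_1\ge\dots\ge r_t\ge2$, the last being innermost. By repeated use of Hölder's inequality, this norm is log-convex in $(1/r_1,\dots,1/r_t)$. It is therefore largest at a vertex of the simplex $0\le1/r_1\le\dots\le1/r_t\le1/2$.

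At a vertex, the first $u$ exponents are $\infty$ and the rest are $2$. The norm is then at most $\sqrt{(t-u)!}$ times the stated maximum, and $1/t!$ absorbs this factor. ∎

Let $X\in\{0,1\}^m$ include each edge independently with probability $\pi$. For a function $\phi$ of $X$, put

$$X_S=\prod_{j\in S}X_j,\qquad \chi_S=\prod_{j\in S}\frac{X_j-\pi}{1-\pi},\qquad c_S(\phi)=\mathbb E[\phi\chi_S],\qquad [\phi]_S=\mathbb E[\phi\mid X_S=1].$$

Given numbers $k_l\ge1$, call $\phi$ *$(k_l)$-flat* if $0\le\phi\le\exp(\ell^3)$ and $[\phi]_S\le k_1\cdots k_{|S|}$ for all $S$. In particular $\mathbb E\phi\le1$. The next lemma is a variant of the level-$d$ inequality of Keller, Lifshitz, and Marcus [14]. Its precise dependence on the $k_l$ is needed for the constant in Theorem 1.

**LEMMA 3:** There is $\Gamma=\ell^{O(1)}$ such that, for $(k_l)$-flat $\phi$ and $|U|=u\le t\le D$,

$$\sum_{S\supseteq U,\ |S|=t}c_S(\phi)^2\le\Gamma^t\prod_{l\le t}(\pi k_l)\prod_{l\le u}(\pi k_l).$$

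**PROOF:** Put $p=2\lceil\ell^3\rceil$ and $\Gamma=(4pD)^2$. We induct on $t$, the case $t=0$ being immediate.

First let $u\ge1$. For $T\subseteq U$, obtain $\phi_T$ by setting $X_T=1$ and averaging the coordinates in $U\setminus T$. For $S'$ disjoint from $U$,

$$c_{U\cup S'}(\phi)=\Big(\frac{\pi}{1-\pi}\Big)^u\sum_{T\subseteq U}(-1)^{u-|T|}c_{S'}(\phi_T).$$

Each $\phi_T/(k_1\cdots k_u)$ is $(k_{u+l})$-flat. The triangle inequality and the case $t-u$ give the claim with $16^u\Gamma^{t-u}\le\Gamma^t$ in place of $\Gamma^t$.

Now let $\sigma^2=\sum_{|S|=t}c_S^2=\mathbb E[\phi\sum_{|S|=t}c_S\chi_S]$. We have $\|\phi\|_{p/(p-1)}\le e$. Given the coordinates in a $u$-subset of $S$, the mean of $\chi_S^2$ is at most $(2\pi)^{t-u}$. Hölder's inequality, Lemma 2 and the cases $u\ge1$ yield

$$\sigma^2\le e(pt)^t\max\Big\{(2\pi)^{t/2}\sigma,\ (2\Gamma)^{t/2}\prod_{l\le t}(\pi k_l)\Big\}.$$

Either alternative gives $\sigma^2\le\Gamma^t\prod_{l\le t}(\pi k_l)$. ∎

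Any bounded nonnegative function splits into flat pieces by the method of [13, 15].

**LEMMA 4:** If $0\le\psi\le k_1\cdots k_d\le\exp(\ell^3)$, then

$$\psi=\psi_0+\sum_J\beta_JX_J\phi_J,$$

where the sets $J$ are distinct, $|J|<d$, and $\beta_J>0$. The function $\psi_0\le\psi$ is $(k_l)$-flat. Each $\phi_J$ ignores the coordinates in $J$, has mean one, is $(k_{|J|+l})$-flat, and is at most $k_{|J|+1}\cdots k_d$.

**PROOF:** Choose $J$ to maximize $[\psi]_J/(k_1\cdots k_{|J|})$. If the maximum is at most one, stop. Otherwise $|J|<d$. Put $\beta_J=[\psi]_J$ and let $\phi_J$ be the restriction of $\psi/\beta_J$ to $X_J=1$. The choice of $J$ gives the stated properties. Repeat with $\psi(1-X_J)$. No set is chosen twice. ∎

## 4. A LIMIT ON EVERY LINEAR RELAXATION

We construct a cost-dependent linear functional that assigns the objective a value near $\omega n^2$ on average, yet is almost nonnegative on each fixed nonnegative function of $X$. Linear programming duality then limits LB.

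An event holds *with overwhelming probability* (w.o.p.) if, for every fixed $c$, it fails with probability at most $\exp(-\ell^c)$ for large $n$. The probability is over the intercosts. All such bounds are uniform in the functions, sets and conditioned values involved. Any $\exp(\ell^{O(1)})$ such events therefore hold together w.o.p.

### The Planted Densities

Let $A_S$ denote the intercosts within an edge set $S$. A *chain* is a sequence of sets in which each step adds one edge.

**LEMMA 5:** There are constants $\eta>0$ and $r_0$, and functions $L_S\ge0$ of $A_S$ for $|S|\le D$, with $L_\emptyset=1$ and the following properties. Call the step from $S$ to $S+j$ *exceptional* if $L_{S+j}>K_{|S|+1}L_S$.

(a) Integrating $L_{S+j}$ over the intercosts of $j$ gives $L_S$.

(b) $\mathbb E[a_{ij}L_{\{i,j\}}]=\omega+o(1)$.

(c) $L_{S+j}\le K_DL_S$.

(d) $\mathbb E[L_{S+j}\mathbf 1\{\text{the step is exceptional}\}\mid A_S]\le n^{-\eta}L_S$.

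(e) Whatever the intercosts, no chain has more than $r_0$ exceptional steps.

**PROOF:** Let $\nu$ be the law of an array on $[D]=\{1,\dots,D\}$ with independent intercosts, each having density $\rho$ with respect to the law of $\alpha$. Put $w_j(S)=\prod_{i\in S}\rho(a_{ij})$. Call the step from $S$ to $S+j$ *large* if $w_j(S)>n^{\delta/2}e^{|S|I}$. Since $D=O(\ell)$, (1) and Hoeffding's inequality bound its $\nu$-probability by $n^{-2\eta}$ for some $\eta>0$.

Distinct steps of a chain involve disjoint intercosts. Some chain has $r$ large steps with probability at most $D^r(r+1)^Dn^{-2\eta r}$, which is $o(1)$ for a large constant $r=r_0+1$. Let $\mathcal S$ consist of the arrays with no such chain and with no large step from $[D]-j$ to $[D]$. Then $\nu(\mathcal S)=1-o(1)$.

We prune $\mathcal S$ as in the thickness argument of Raz and McKenzie [18]. Suppose that, for some $j$ and some value of $A_{[D]-j}$, the conditional probability of $\mathcal S$ lies strictly between $0$ and $D^{-2}$. Delete the arrays with that value, and repeat. Each index and value is used at most once, so the total loss is at most $1/D$. The result is the unique largest subset that permits no deletion, and is therefore invariant under permutations of $[D]$.

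Let $L_S$ be the density of the marginal of $\nu(\cdot\mid\mathcal S)$ on $|S|$ indices, relative to the original law, evaluated at $A_S$. Properties (a) and (b) follow. The pruning gives

$$L_{[D]}\le D^2\,w_j([D]-j)\,L_{[D]-j}.$$

On $\mathcal S$ the coefficient is at most $K_D$, and integration gives (c). Integrating the displayed inequality itself gives $L_{S+j}\le D^2w_j(S)L_S$. Exceptional steps are thus large, and (d) follows.

Finally, the set reached by the last exceptional step of a chain has positive density. Its intercosts extend to an array in $\mathcal S$, which proves (e). ∎

### The Functional

Fix a set $P$ and condition on a value of $A_P$ with $L_P>0$. Sets below are disjoint from $P$, and functions of $X$ ignore the coordinates in $P$. Define

$$L_{S|P}=\frac{L_{P\cup S}}{L_P},\qquad f_{S|P}=\sum_{T\subseteq S}(-1)^{|S\setminus T|}L_{T|P},\qquad Z_t^P(\phi)=\sum_{|S|=t}c_S(\phi)f_{S|P}.$$

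For $|P|\le i\le D$, put

$$\Lambda_{i,P}(\phi)=\sum_{t=0}^{D-i}(1-\delta)^tZ_t^P(\phi).$$

Here $i$ counts the edges fixed so far, and $P$ contains those whose intercosts are treated as planted. Note that $Z_0^P(\phi)=\mathbb E\phi$.

If $\phi$ ignores the coordinates in $J$, then $c_{T\cup S}(X_J\phi)=\pi^{|J|}c_S(\phi)$ for $T\subseteq J$ and $S\cap J=\emptyset$. Expanding $f_{T\cup S|P}$ over subsets of $T$ gives

$$\Lambda_{i,P}(X_J\phi)=\pi^{|J|}\sum_{Q\subseteq T\subseteq J}\ \sum_{t\le D-i-|T|}(-1)^{|T\setminus Q|}(1-\delta)^{|T|+t}L_{Q|P}\,Z_t^{P\cup Q}(\phi). \tag{6}$$

Terms with $L_{Q|P}=0$ are omitted, as Lemma 5(c) permits. Call $\phi$ *flat at level $i$* if it is $(\kappa_{i+l})$-flat, and *2-flat* if it is flat with every $k_l=2$.

**LEMMA 6:** The following hold w.o.p., with $1\le t\le D-|P|$ in (a) and (b).

(a) If $\phi$ is flat at a level $i\ge|P|$, then $|Z_t^P(\phi)|\le n^{r_0-\delta t/2}$.

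(b) If $\phi$ is 2-flat, then $|Z_t^P(\phi)|\le n^{-\delta t/2}$.

(c) If $\phi$ ignores $J$ and is flat at level $i'=i+|J|\le(1-\delta)D$, then

$$\Lambda_{i,P}(X_J\phi)\ge\pi^{|J|}\sum_{Q\subseteq J}(1-\delta)^{|Q|}\delta^{|J\setminus Q|}L_{Q|P}\big(\Lambda_{i',P\cup Q}(\phi)-n^{-2}\big).$$

**PROOF:** Lemma 5 gives $L_{S|P}\le MK'_1\cdots K'_{|S|}$ in two ways. For (a), take $M=n^{r_0}$ and $K'_l=K_{|P|+l}$. For (b), take $M=1$ and $K'_l=K_D$. In both cases $\pi k_lK'_l\le n^{-2\delta}$ by (5).

Since $\mathbb E[L_{T|P}\mid A_{P\cup U}]=L_{T\cap U|P}$, we have for $U\subseteq S$ and $|S|=t$

$$\mathbb E[f_{S|P}^2\mid A_{P\cup U}]\le 4^tM^2\prod_{l\le t}K'_l\prod_{l\le|U|}K'_l.$$

Apply Lemma 2, labeling the intercosts between $j$ and $P$ by $\{j\}$. Its zero-mean hypothesis follows from Lemma 5(a). Together with Lemma 3, this gives

$$\|Z_t^P(\phi)\|_p\le M\big(2pt\sqrt\Gamma\,n^{-\delta}\big)^t.$$

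Markov's inequality with $p=2\lceil\ell^c\rceil$ proves (a) and (b).

For $t\le D-i'$, the sum over $T$ in (6) is unrestricted and yields the weight $(1-\delta)^{|Q|}\delta^{|J\setminus Q|}\ge\delta^D$. For larger $t$ it has absolute value at most $2^D$. Those $t$ exceed $\delta D$, and

$$2^D\sum_{t>\delta D}n^{r_0-\delta t/2}\le\delta^Dn^{-2}.$$

Part (a), applied to each $P\cup Q$, now proves (c). ∎

### Removing Exceptional Steps

The factor $n^{r_0}$ in Lemma 6(a) prevents us from concluding that $\Lambda_{i,P}(\phi)$ is near $\mathbb E\phi$. The conclusion does hold after a few edges, chosen according to the costs, are forbidden. Write $\phi^H=\phi\prod_{j\in H}(1-X_j)$.

**LEMMA 7:** Let $|P|\le i\le(1-\delta)D$, and let $\phi\le\kappa(0,D)$ be flat at level $i$. For every fixed $c\ge1$, with probability at least $1-\exp(-\ell^c)$ there is a set $H$ with $|H|\le\ell^{c+1}$ and

$$\Lambda_{i,P}(\phi^H)=\mathbb E\phi+o(1).$$

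**PROOF:** Statements proved w.o.p. for a fixed $H$ hold for all $H$ of this size together. Each $\phi^H$ is flat at level $i$, and $\mathbb E\phi-\mathbb E\phi^H\le|H|\pi\kappa_{i+1}=o(1)$. Put $t_1=\lceil2(r_0+1)/\delta\rceil$. By Lemma 6(a), the terms with $t>t_1$ sum to $o(1)$ w.o.p. We may therefore replace $\Lambda_{i,P}$ by $\Lambda_{D-t_1,P}$. The sets $Q$ and $T$ below have size at most $t_1$.

*Reduction to sums of densities.* Apply Lemma 4 to $n\phi$ with all $k_l=2$. This gives

$$\phi=\frac{\psi_0}n+\sum_J\lambda_J\pi^{-|J|}X_J\phi_J,$$

where $\lambda_J>0$, $|J|=O(\ell^2)$, and $\psi_0$ and the $\phi_J$ are 2-flat. Put $q_T=\sum_{J\supseteq T}\lambda_J$ and $K=K_{i+t_1}$. Since $q_T\le\mathbb E[\phi X_T]\le(\pi\kappa_{i+1})^{|T|}$,

$$q_TK^{|T|}=O(n^{-2\delta|T|}),\qquad \sum_{Q\supseteq T}q_Q\le\ell^{O(1)}q_T. \tag{7}$$

Passing to $\phi^H$ removes the pieces with $J\cap H\ne\emptyset$, and the remaining functions $\phi_J^H$ and $\psi_0^H$ are still 2-flat. Apply (6) to each piece. Use Lemma 6(b) on its terms with $t\ge1$, and also on $\psi_0^H$. We obtain, w.o.p.,

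$$\Big|\Lambda_{D-t_1,P}(\phi^H)-\sum_Q\gamma_QL_{Q|P}\Big|\le n^{-\delta/3}\sum_{Q\cap H=\emptyset}q_QL_{Q|P}+\frac2n. \tag{8}$$

The coefficients $\gamma_Q$ collect the terms with $t=0$. For fixed $H$ they are deterministic, vanish when $Q$ meets $H$, and satisfy $|\gamma_Q|\le\ell^{O(1)}q_Q$. The alternating signs in (6) give

$$\sum_Q\gamma_Q=\sum_{J\cap H=\emptyset}\lambda_J\mathbb E\phi_J^H=\mathbb E\phi+o(1).$$

It remains to find $H$ for which

$$\sum_Q\gamma_QL_{Q|P}=\sum_Q\gamma_Q+o(1), \tag{9}$$

and for which (9) also holds with the coefficients $q_Q\mathbf 1\{Q\cap H=\emptyset\}$. The following argument covers both families.

Write $L_{Q|P}=L'_Q+L''_Q$, where $L'_Q=L_{Q|P}$ if $L_{T|P}\le K^{|T|}$ for all $T\subseteq Q$, and $L'_Q=0$ otherwise. A violation at $T$ forces an exceptional step on any fixed chain from $P$ to $P\cup T$. Hence $\mathbb EL''_Q=O(n^{-\eta})$ by Lemma 5(a) and (d).

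*The bounded part.* Put $Y=\sum_Q\gamma_Q(L'_Q-\mathbb EL'_Q)$ and expand $\mathbb EY^p$ for an even $p=\ell^{O(1)}$. Variables attached to disjoint sets are independent. A $p$-tuple therefore contributes only if each of its sets meets another. Such a tuple can be reordered so that at least half of its sets meet an earlier one.

Bound $|L'_Q-\mathbb EL'_Q|$ by $L'_Q+1$, and sum and integrate from the last set to the first. If $V$ is the union of the earlier sets, then $\mathbb E[L'_Q\mid A_{P\cup V}]\le K^{|Q\cap V|}$. By (7), a set disjoint from $V$ contributes a factor $\ell^{O(1)}$, and a set meeting $V$ contributes $\ell^{O(1)}n^{-2\delta}$. There are at most $p!\,2^p$ choices of the order and of the positions of the second kind. Thus $\|Y\|_p\le\ell^{O(1)}n^{-\delta}$, and $|Y|\le n^{-\delta/2}$ w.o.p.

*The remaining part.* We use the deletion argument of Rödl and Ruciński [19]. Put $s=\lceil\ell^c\rceil$. Suppose that

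$$\sum_{Q\cap H=\emptyset}q_QL''_Q>n^{-\eta/2}\qquad\text{for every } H \text{ with } |H|\le st_1.$$

Then the sum of $\prod_{h=1}^s q_{Q_h}L''_{Q_h}$ over ordered tuples of pairwise disjoint sets exceeds $n^{-\eta s/2}$. By independence and (7), its mean is at most $(\ell^{O(1)}n^{-\eta})^s$. The supposition thus has probability at most $e^{-2s}$.

Otherwise, choose an $H$ for which the sum is at most $n^{-\eta/2}$. Together with the bounds on $Y$ and $\mathbb EL''_Q$, this proves (9) for both families. The lemma follows from (8). ∎

We now branch on the edges of $H$. An ordinary branch carries a factor $n^{-2\delta}$, so repeated ordinary branches become negligible. Exceptional branches can occur only $r_0$ times.

Define the *rank* of $P$, given $A_P$, as the largest number of exceptional steps in a chain starting at $P$, over all values of the other intercosts. It is at most $r_0$, never increases as $P$ grows, and drops after an exceptional step. Put

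$$s_0=\lceil(r_0+2)/\delta\rceil,\qquad d_r=\lfloor(1-2\delta)D\rfloor-r\big(s_0+\lceil2/\delta\rceil\big)\quad(0\le r\le r_0).$$

**LEMMA 8:** If $P$ has rank at most $r$, $|P|\le i\le d_r$, and $0\le\psi\le\kappa(i,d_r)$, then $\Lambda_{i,P}(\psi)\ge-1$ w.o.p.

**PROOF:** We induct on $r$. Within this induction we prove the following for $s=0,\dots,s_0$. If $P$ has rank at most $r$, $|P|\le i\le d_r+s_0-s$, and $\phi\le\kappa(i,d_r)$ is flat at level $i$, then w.o.p.

$$\Lambda_{i,P}(\phi)\ge\mathbb E\phi-\tfrac14-n^{r_0+1-\delta s}. \tag{10}$$

Lemma 6(a) gives the case $s=0$. For $s\ge1$, fix $c$ and take $H$ from Lemma 7. Splitting according to the first edge of $H$ present in $X$, we have

$$\phi=\phi^H+\sum_{j\in H}\kappa_{i+1}X_j\phi_j,$$

where $\phi_j$ is the restriction of $\kappa_{i+1}^{-1}\phi\prod_{h\in H,\,h<j}(1-X_h)$ to $X_j=1$. It is flat at level $i+1$ and at most $\kappa(i+1,d_r)$. Only $\exp(\ell^{O(1)})$ pairs $(H,j)$ are possible. Statements that hold w.o.p. therefore apply to $\phi_j$, although $H$ depends on the costs.

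By Lemma 6(c), the contribution of $j$ is at least

$$\pi\kappa_{i+1}\Big[\delta\big(\Lambda_{i+1,P}(\phi_j)-n^{-2}\big)+(1-\delta)L_{\{j\}|P}\big(\Lambda_{i+1,P+j}(\phi_j)-n^{-2}\big)\Big].$$

By (5), the first term has coefficient at most $n^{-2\delta}$. So does the second, unless the step from $P$ to $P+j$ is exceptional. By the case $s-1$ of (10), each such term is at least

$$-n^{-2\delta}\big(1+n^{r_0+1-\delta(s-1)}\big).$$

If the step is exceptional, then $r\ge1$ and $P+j$ has rank at most $r-1$. Since $i+1\le d_r+s_0\le d_{r-1}-2/\delta$ and every $\kappa_l\ge n^\delta$, we have $n^2\phi_j\le\kappa(i+1,d_{r-1})$. The lemma for $r-1$ gives $\Lambda_{i+1,P+j}(\phi_j)\ge-n^{-2}$. The coefficient is at most $K_D\le n$, so this term is at least $-2/n$.

Adding the at most $\ell^{c+1}$ contributions to $\Lambda_{i,P}(\phi^H)=\mathbb E\phi+o(1)$ gives (10), with failure probability at most $2\exp(-\ell^c)$. As $c$ is arbitrary, (10) holds w.o.p.

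For $s=s_0$, the right side of (10) is at least $\mathbb E\phi-1/2$. Decompose $\psi$ by Lemma 4 with $k_l=\kappa_{i+l}$ and $d=d_r-i$. The function $\psi_0$ contributes at least $-1/2$. Each $\phi_J$ has mean one and satisfies the hypotheses of (10) at level $i+|J|$. By Lemma 6(c), every other piece therefore contributes a nonnegative amount. ∎

### The Bound

**THEOREM 3:** There is $R^*=\exp((\tfrac12-O(\delta))\ell^2/I)$ such that every linear relaxation of size at most $R^*/n^3$ has $\mathrm{LB}\le(\omega+3\delta)n^2$ with high probability.

**PROOF:** Take $R^*=\kappa(0,d_{r_0})$. Its logarithm is $\sum_{l\le d_{r_0}}((1-4\delta)\ell-lI)$, which has the stated form. Put $\Lambda=\Lambda_{0,\emptyset}$. Then $\Lambda(1)=1$, and Lemma 8 gives

$$\Lambda(\psi)\ge-1/R^*\quad\text{w.o.p., for each fixed }\psi\text{ with }0\le\psi\le1. \tag{11}$$

Add to the relaxation the $O(n^4)$ valid constraints

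$$0\le x,y\le1,\qquad \sum_i x_i=n-1,\qquad \sum_{i\ne j}y_{ij}=(n-1)(n-2). \tag{12}$$

This cannot lower LB, and it ensures $\mathrm{LB}\ge0$.

Fix a feasible point for each tree $x$, and let $s_h(x)$ be its slack in inequality $h$. Discard slacks that vanish on all trees, and scale the others to have maximum one. By duality, there are cost-dependent multipliers $v_h\ge0$ with

$$z(x)-\mathrm{LB}=\sum_hv_hs_h(x)\qquad\text{for all }x\in\mathcal T. \tag{13}$$

Evaluation at a maximizer of $s_h$ shows that $v_h=O(n^2)$.

Let $x(X)$ be a spanning tree contained in $X$ if there is one, and a fixed tree otherwise. The choice does not depend on the costs. Substitute $x(X)$ in (13) and apply $\Lambda$. By (11), $\mathrm{LB}\le\Lambda(z)+1$ w.o.p. Both sides are always $\exp(O(\ell^2))$ in absolute value, so

$$\mathbb E\,\mathrm{LB}\le\mathbb E\Lambda(z)+2.$$

By Lemma 5, $f_{S|\emptyset}$ has mean zero for $S\ne\emptyset$. Also, $\mathbb E[a_{ij}f_{S|\emptyset}]$ equals $\mu$ for $S=\emptyset$, equals $\omega-\mu+o(1)$ for $S=\{i,j\}$, and vanishes otherwise. Hence

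$$\mathbb E\Lambda(z)=\mathbb E_X\sum_{i\ne j}x_i(X)x_j(X)\Big(\mu+(1-\delta)^2(\omega-\mu+o(1))\chi_{\{i,j\}}\Big)+O(n).$$

The graph $X$ is connected with probability $1-o(1)$, and then $\chi_{\{i,j\}}=1$ for all pairs of edges of $x(X)$. In every case $|\chi_{\{i,j\}}|\le1$. Thus $\mathbb E\,\mathrm{LB}\le(\omega+2\delta+o(1))n^2$.

Finally, resampling $a_{ij}$ raises LB by at most $y_{ij}+y_{ji}$, where $y$ is optimal before the change. The Efron–Stein inequality and (12) give

$$\operatorname{Var}(\mathrm{LB})\le\mathbb E\sum_{i<j}(y_{ij}+y_{ji})^2\le2n^2.$$

Chebyshev's inequality completes the proof. ∎

## 5. THE LIMITING VALUE AND RELATED PROBLEMS

**PROOF OF THEOREM 1:** Scale so that $\alpha\le1$. We may assume (12), since the extra inequalities are absorbed by the strict comparisons below. The case of constant $\alpha$ is then immediate.

Suppose that $\alpha$ is nonconstant with finite support. The function $I$ is continuous and strictly decreasing on $[\min\alpha,\mu]$, vanishes at $\mu$, and is infinite below $\min\alpha$.

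For (i), take $\omega$ slightly above $\omega(\tau)$. Then $\tau<1/(2I(\omega))$, and Theorem 3 applies for small $\delta$. For (ii), the constraints (12) suffice if $\omega(\tau)=\min\alpha$. Otherwise take $\omega$ slightly below $\omega(\tau)$. Then $\tau>1/(2I(\omega))$, and Theorem 2 applies for small $\delta$.

For general $\alpha$, round the intercosts to multiples of a small $h>0$, upward for (i) and downward for (ii). Since $y\ge0$, LB is monotone in the intercosts. By its definition, $\omega(\tau)$ is monotone in $\alpha$ and shifts by $h$ when $\alpha$ does. Rounding therefore changes it by at most $h$. Taking $h<\varepsilon/2$ finishes the proof. ∎

### Cutting Planes

Part (i) also holds for relaxations with at most $\exp(\tau\ell^2)$ variables and $\exp(\ell^{O(1)})$ inequalities. Indeed, (11) holds for all their slacks together. By Carathéodory's theorem, the number of nonzero multipliers needed in (13) is at most one more than the number of variables. Selecting cuts according to the costs from a fixed pool of quasi-polynomial size therefore does not improve the limit.

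### Assignments and Dense Subgraphs

Theorem 1 holds unchanged for the quadratic assignment problem of order $n$, with an independent copy of $\alpha$ for each pair of machine-location cells. In Section 2, replace the parent of a vertex by the location of a machine, and edges by cells. Section 4 uses only that the ground set has polynomial size, that feasible solutions have equal cardinality, and that $X$ contains one with high probability. A random bipartite graph of density $n^{\delta-1}$ has a perfect matching with high probability.

The proof of (i) likewise applies to subsets of size $k=\lfloor m^\gamma\rfloor$ of an $m$-set, for fixed $0<\gamma<1$. Use $m/k$ in place of $n$ in the parameters, and $k^2$ as the scale of the objective. Take $\alpha$ uniform on $\{0,1\}$ and fix $\varepsilon>0$. A linear relaxation of size $m^{\frac12(1-\gamma)^2\log_2m}$ then fails, with high probability, to certify that all $k$-vertex subgraphs of a uniformly random graph have density at most $1-\varepsilon$.

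### An Eigenvalue Bound

Let $\sigma^2=\operatorname{Var}(\alpha)$. The symmetric matrix with off-diagonal entries $a_{ij}-\mu$ and zero diagonal has norm $(2\sigma+o(1))\sqrt m$ with high probability [11]. Since $\|x\|^2=n-1$ for every tree, one eigenvalue computation certifies

$$z(x)\ge(\mu-\sqrt2\,\sigma-o(1))n^2.$$

For $\alpha$ uniform on $\{0,\dots,20\}$, this exceeds 14% of the optimum, while every linear relaxation of size at most $n^{\frac12\log_{21}n}$ certifies a vanishing fraction. This is consistent with the advantage of semidefinite bounds on larger graphs reported by de Meijer et al. [8].

## 6. CONCLUSION AND FUTURE DIRECTIONS

For bounded, independent, identically distributed intercosts, the rate function of the costs determines the first-order value of the best linear relaxation of size $\exp(\tau\ln^2n)$. Relaxations of polynomial size gain only $o(n^2)$ over the bound that charges every pair of edges the least possible intercost.

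The result is asymptotic and makes no prediction at the sizes used in computation. The relaxation of Section 2 establishes sharpness and is not proposed as a practical method. Our proofs do not cover feasible regions designed freely from the realized costs, or cost-dependent branching. Those cases remain open, as does the corresponding formula for semidefinite relaxations, which the eigenvalue bound shows must be different.
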